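# Convex Training of Spiking Neural Networks at Any Depth with Optimal Approximation Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight-decay training of a parallel spiking neural network (SNN) is equivalent to a convex program with exponentially many variables. The known tractable surrogate samples spike patterns at random. Its guarantee covers shallow networks, depends on a kernel eigenvalue, and is of order $\sqrt n$ on $n$ Gaussian inputs. We determine the best polynomial-time approximation ratio for leaky integrate-and-fire networks of every fixed depth. Let $W$ be the number of weights that feed one neuron of the last hidden layer, and let $W_1$ of them lie in the first layer. On well-spread inputs, including Gaussian ones, label-dependent patterns give ratio $\tilde O(1+\sqrt{n/W})$. With two or more hidden layers they give the exact global optimum once $W\ge n\,\mathrm{polylog}\,n$. On inputs that are only in general position, a deterministic construction gives ratio $O(1+n/W_1)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, neither ratio can be improved by a factor $n^\varepsilon$. We also remove the eigenvalue from the number of samples needed by the original guarantee.

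## 1 Introduction

A leaky integrate-and-fire (LIF) neuron accumulates its input over time and emits binary spikes. Training a network of such neurons is a non-convex and discontinuous problem, so it is hard to tell how far a trained network is from the best one.

Udupi et al. (2026) gave a way to measure this distance. They showed that the optimal weight-decay objective of a parallel SNN is the value of an $\ell_1$-regularized convex program over all realizable spike patterns. To make the program tractable, they draw i.i.d. patterns with second moment $\mathbf K$. With $O(n\log n/\lambda_{\min}(\mathbf K))$ draws, the cost of interpolating the labels is within a factor of about $C_0$ of the optimum, where $C_0$ depends on $\mathbf K$ and the labels. In their experiments $C_0$ grows like $\sqrt n$ and does not decrease when the subnetworks are widened. They leave open deeper networks, the factor $\sqrt n$, and the size of $\lambda_{\min}(\mathbf K)$, for which their only bound with two hidden layers is exponentially small.

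A sharper analysis of the same sampler cannot remove the factor $\sqrt n$. Any polynomial number of patterns chosen without seeing the labels needs readout norm $\Omega(\sqrt{n/\log n})$ to fit random signs. We therefore choose the patterns from the labels. The resulting ratio is governed by the number of samples per weight.

We make four contributions.

- **Approximation at any depth.** On spread inputs we obtain ratio $\tilde O(1+\sqrt{n/W})$, for interpolation and for every non-negative convex loss (Theorem 3.2). If the inputs are only pairwise separated, the bound holds with the first layer left out of $W$ (Corollary 3.3).
- **Global optimality in polynomial time.** With two or more hidden layers the ratio is exactly $1$ once $W\ge n\,\mathrm{polylog}\,n$. For almost every input in dimension $d$, a first layer of width $2\lceil n/(d-1)\rceil$ also suffices. Narrower layers give ratio $O(1+n/W_1)$ (Theorem 3.4).
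- **Sampling without the eigenvalue.** After adding $2n$ explicit patterns, $O(n^2/\eta^2)$ random ones give ratio $(1+\eta)C_0$, however small $\lambda_{\min}(\mathbf K)$ is (Theorem 3.5).
- **Matching hardness.** At every fixed depth and horizon, the ratios $\sqrt{n/W}$ and $n/W_1$ are optimal up to $n^\varepsilon$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 3.6).

## 2 Related Works

### 2.1 Convex Training and Its Complexity

Convex reformulations of weight-decay training were given for ReLU networks by Pilanci and Ergen (2020) and for threshold networks by Ergen et al. (2023). The latter show that the program collapses to $n$ variables when every binary pattern is realizable. We use this collapsed program as a relaxation. Kim and Pilanci (2024) analyze sampled patterns for two-layer ReLU networks. Becchetti et al. (2026) bound the rank and smallest eigenvalue of random threshold features on separated inputs. For SNNs we know of no approximation guarantee beyond that of Udupi et al. (2026).

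On the negative side, Celentano et al. (2021) show that learning with the variation norm is hard at inverse-polynomial accuracy. Wang and Pilanci (2023) prove constant-factor hardness for regularized two-layer ReLU networks. Our reduction starts from the coloring gap of Feige and Kilian (1998). It encodes constraints by generic linear equations, an idea used by Feige and Reichman (2006). It also replaces a point by two nearby points with opposite labels, as Megiddo (1988) did.

### 2.2 Memorization by Neural Networks

Baum (1988) fits points in general position with thin slabs, and Theorem 3.4 adapts this construction to LIF neurons. Vershynin (2020) and Rajput et al. (2021) show that deep threshold networks memorize separated data with a nearly linear number of weights. These results are the feedforward counterpart of our ratio-$1$ regime. From Vershynin we take the idea of using random layers to precondition the data.

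Our random neuron is closest to those of Daniely (2020) and Bubeck et al. (2020), who perturb a Gaussian weight by a label-weighted sum of the inputs. Bubeck et al. iterate on the residual and obtain approximate fits by two-layer ReLU networks of nearly optimal total weight. We need exact interpolation, control of every earlier spike, and a gain from the width of an inner layer. Our analysis therefore estimates the response at each sample and each time separately. The lower bound for random labels is a standard counting argument; see Alon et al. (2021) and da Cunha et al. (2026) for its form in boosting.

## 3 Approximation Analysis of Spiking Neural Network Training

### 3.1 The Convex Program and Its Relaxation

We use the LIF model of Udupi et al. (2026) with scalar output, horizon $T\ge2$, leak $\beta\in(0,1)$ and a positive reset. Rescaling the weights makes the reset equal to $1$. A subnetwork has hidden layers $l=1,\dots,L-1$ of widths $m_l$, and $m_0=d$. With $S_0^t=X^t\in\mathbb R^{n\times d}$,

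$$
U_l^t=S_{l-1}^t\Theta_l+\beta U_l^{t-1}-S_l^{t-1},\qquad S_l^t=\mathbb I\{U_l^t\ge0\},\qquad U_l^0=S_l^0=0. \tag{1}
$$

The dictionary $\mathcal D\subseteq\{0,1\}^n$ consists of the columns of $S_{L-1}^T$ over all weights. A *witness* of a pattern is a choice of weights that produces it. One pattern depends on

$$
W=\sum_{l=1}^{L-2}m_{l-1}m_l+m_{L-2}
$$

weights. The first layer holds $W_1=dm_1$ of them if $L\ge3$, and $W_1=W=d$ if $L=2$. We write $B=\sum_{k=0}^{T-1}\beta^k\le\min\{T,(1-\beta)^{-1}\}$.

For $\mathcal A\subseteq\mathcal D$ with matrix of columns $A$, a finite convex loss $\mathcal L\ge0$ and $\lambda>0$, let

$$
p_{\mathcal A}(y)=\min\{\|v\|_1:Av=y\},\qquad P_{\mathcal A}=\min_v\ \mathcal L(Av)+\lambda\|v\|_1 .
$$

Put $p^\star=p_{\mathcal D}$ and $P^\star=P_{\mathcal D}$. By Udupi et al. (2026, Theorem 3.5), $P^\star$ with $\lambda=\beta_{\rm reg}/\sqrt{m_{L-1}}$ is the optimal value of training at least $n+1$ parallel subnetworks with weight decay $\beta_{\rm reg}$. Their reconstruction turns a solution over a witnessed set $\mathcal A$ into a network. It remains to choose $\mathcal A$.

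Let $\|y\|_\square=\max_i(y_i)_++\max_i(-y_i)_+$, so that $\|y\|_\infty\le\|y\|_\square\le2\|y\|_\infty$. A construction has *factor* $C$ if, given any $y\in\mathbb R^n$, it returns a witnessed set $\mathcal A\subseteq\mathcal D$ with $p_{\mathcal A}(y)\le C\|y\|_\square$.

**Lemma 3.1 (From factors to ratios).** *A construction with factor $C$ gives $p^\star(y)\le p_{\mathcal A}(y)\le Cp^\star(y)$. When it is applied to a minimizer of the $n$-variable convex program $\min_f\mathcal L(f)+\lambda\|f\|_\square$, it gives $P^\star\le P_{\mathcal A}\le CP^\star$.*

Appendix A.2 has the proof. It compares $\mathcal A$ with all of $\{0,1\}^n$. Our upper bounds therefore remain valid against networks that also train their leaks, thresholds or lateral weights.

### 3.2 Label-Dependent Witnesses at Any Depth

Index time and sample by $u=(t,i)$. The *integrated inputs* of layer $l$ are the vectors $z_u=\sum_{\tau\le t}\beta^{t-\tau}S_{l-1}^\tau[i,:]$. Unless a layer is named, we mean $l=1$. For non-zero $z_u\in\mathbb R^D$ write $\hat z_u=z_u/\|z_u\|$. The family $(z_u)$ is

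- *$\theta$-separated* if $\mathrm{dist}(\hat z_u,\mathbb R\hat z_v)\ge\theta$ for all $u\ne v$;
- *$\Lambda$-spread*, for $\Lambda\ge1$, if there are *dual vectors* $g_u$ with $\|g_u\|\le\Lambda$, $g_u^\top\hat z_u=1$ and $|g_u^\top\hat z_v|\le\Lambda/\sqrt D$ for all $v\neq u$.

Almost orthogonal vectors are spread, with $g_u=\hat z_u$. We allow other dual vectors because the leak correlates consecutive steps. They can be found by convex quadratic programming. Gaussian input sequences are $O(B^2\sqrt{\log nT})$-spread with high probability (Lemma B.2).

Let $c_0$ be a sufficiently large absolute constant, and put $H=c_0LB\log(nTW)$.

**Theorem 3.2 (Spread inputs).** *Let the integrated inputs be $\Lambda$-spread. Put $Q=\Lambda^2H^{4L}$, and assume $d,m_1,\dots,m_{L-2}\ge Q$. There is a randomized construction with expected polynomial running time and factor*

$$
C=\max\Big\{1,\ Q\sqrt{n/W}\Big\}\quad(L\ge3),\qquad C=Q\Big(1+\sqrt{n/W}\Big)\quad(L=2).
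$$

*In particular, if $L\ge3$ and $W\ge Q^2n$, it yields the global optimum $P^\star$.*

The proof is in Appendix B. For fixed $L$ and $\beta$ and Gaussian inputs, $Q$ is polylogarithmic. The main step is a random neuron on $D$ inputs whose final spike has bias about $y_i\sqrt{D/n}$ at every sample, while its earlier spikes are almost unbiased. We fill the layer with the most weights with such neurons. The next layer sums them, which gains the square root of their number.

The proof also shows that one random layer turns separated inputs into spread ones. This weakens the hypothesis for deeper networks.

**Corollary 3.3 (Separated inputs).** *Let $L\ge3$, let the integrated inputs be $\theta$-separated, and assume $m_1,\dots,m_{L-2}\ge Q':=H^{4L}/\theta^2$. For every $d$, there is a construction with expected polynomial running time and factor $Q'(1+\sqrt{n/m_1})$ if $L=3$, and $\max\{1,Q'\sqrt{n/(W-W_1)}\}$ if $L\ge4$.*

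### 3.3 Inputs in General Position

We next drop all quantitative assumptions on the data. For $s\ge1$ consider the following condition.

**(G$_s$)** For every $I\subseteq[n]$ with $|I|\le s$ and every $u\notin\{T\}\times I$, the vectors $z_u$ and $z_{(T,i)}$, $i\in I$, are linearly independent.

Condition (G$_1$) is assumption (L1) of Udupi et al. (2026). For $d\ge 2$, almost every input satisfies (G$_{d-1}$).

**Theorem 3.4 (General position).** *Under (G$_s$), a deterministic polynomial-time construction with at most $2n$ patterns has factor $2\lceil n/s\rceil$. If $L\ge3$ and $m_1\ge2$, there is one with at most $n$ patterns and factor*

$$
C=\Big\lceil\frac{n}{s\lfloor m_1/2\rfloor}\Big\rceil .
$$

The construction (Appendix A.3) also provides a set $\mathcal F$ of at most $2n$ patterns with $p_{\mathcal F}(y)\le2\|y\|_1$ for all $y$. These patterns can absorb the error of a sampled dictionary, so its Gram matrix no longer has to concentrate.

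**Theorem 3.5 (Sampled dictionary, no eigenvalue).** *Assume (G$_1$), and let $y\neq0$ and $\eta,\delta\in(0,1)$. Let $a_1,\dots,a_m$ be i.i.d. in $\mathcal D$ with $\mathbb E[aa^\top]=\mathbf K\succ0$. Put $q=y^\top\mathbf K^{-1}y$ and $C_0=\max_{a\in\mathcal D}|a^\top\mathbf K^{-1}y|/\sqrt q$. If $m\ge\lceil36n^2/\eta^2\rceil\lceil\log_2(1/\delta)\rceil$, then with probability at least $1-\delta$ the set $\mathcal A=\mathcal F\cup\{a_1,\dots,a_m\}$ satisfies*

$$
p_{\mathcal A}(y)\le(1+\eta)\sqrt q\le(1+\eta)\,C_0\,p^\star(y).
$$

Appendix A.4 has the proof. The constant $C_0$ is that of Udupi et al. (2026, Theorem 3.6). The union of our dictionaries attains the best of the applicable bounds, so it retains their guarantee.

### 3.4 How Close Polynomial Time Can Get to the Optimum

Both ratios are optimal among all polynomial-time algorithms, including those that use no dictionary.

**Theorem 3.6 (Hardness of approximation).** *Fix $L,T\ge2$, a rational $\beta\in(0,1)$, rational exponents $\gamma_0\in(0,1)$ and $\gamma_1,\dots,\gamma_{L-2}\ge0$, and $\varepsilon>0$. Let $m_l=\lceil n^{\gamma_l}\rceil$ for $0\le l\le L-2$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm approximates $p^\star(y)$ for $y\in\{\pm1\}^n$ within a factor*

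1. *$n^{-\varepsilon}\cdot n/W_1$ on inputs satisfying (G$_{\lfloor d/3\rfloor}$), or*
2. *$n^{-\varepsilon}\sqrt{n/W}$ on $O(\sqrt{\log n})$-spread inputs.*

*The same holds for $P^\star$ with $\mathcal L(f)=\frac12\|f-y\|^2$ and $\lambda=1$.*

The proof is in Appendix C.2. Part 1 matches Theorem 3.4, and part 2 matches Theorem 3.2. Thus general position alone lets only the first layer improve the ratio, while spread inputs let every layer do so.

## 4 Consequences for Gaussian Data

Udupi et al. (2026) test their bound on Gaussian inputs with random labels. We state what the theorems imply in this setting. We ran no experiments.

**Exact training at small width.** Take $n=600$ and $d=20$. Condition (G$_{19}$) holds almost surely, and $19\cdot32\ge600$. With two hidden layers, Theorem 3.4 therefore gives ratio $1$ at $m_1=64$. For a variant of the neuron, they report ratios above $21$ for sampled subnetworks of widths $150$ to $2400$.

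**Random labels.** Below the exact regime, the optimum itself is large for typical labels. Our dictionary is then much closer to it than the worst-case ratio suggests.

**Proposition 4.1.** *Fix $L$, $T$ and $\beta$. There is a constant $c$ with the following property. Let the inputs be i.i.d. $N(0,I_d)$ and the labels independent uniform signs, with $d,m_1,\dots,m_{L-2}\ge\log^cn$ and $W\le n$. With probability $1-O(1/n)$:*

1. *the dictionary of Theorem 3.2 has $p_{\mathcal A}(y)\le(\log^cn)\,p^\star(y)$;*
2. *any given set $\mathcal A'$ of $m$ patterns chosen independently of the labels has $p_{\mathcal A'}(y)\ge\sqrt{W/\log(2mn)}\,(\log n)^{-c}\,p^\star(y)$.*

Appendix C.1 has the proof.

## 5 Conclusion

The polynomial-time approximability of convex SNN training is set by the number of samples per weight. Up to $n^\varepsilon$, the best ratio is $\max\{1,\sqrt{n/W}\}$ on spread inputs and $\max\{1,n/W_1\}$ in general position, at every fixed depth and horizon. Appendix D lists what remains open.

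# Appendix

## A Explicit Witnesses

### A.1 High Gain, Relays and Level Sets

We use two facts from Udupi et al. (2026).

**(F1) High gain.** Unrolling (1), a neuron with weight $w$ has membrane $z_u^\top w-\rho_u$ at $u=(t,i)$. Here $\rho_u=\sum_{\tau=2}^t\beta^{t-\tau}S^{\tau-1}[i]\in[0,B]$ is its accumulated reset. After multiplying $w$ by a large constant, the spike equals $\mathbb I\{z_u^\top w>0\}$ at every $u$ with $z_u^\top w\ne0$. We call this running $w$ *at high gain*.

**(F2) Level sets.** If $0=\tau_0<\tau_1<\cdots$ lists $0$ and the positive values of $y$, then $y_+=\sum_{j\ge1}(\tau_j-\tau_{j-1})\mathbb I\{y\ge\tau_j\}$. The negative part is treated in the same way. Hence $y$ is a combination of at most $|\mathrm{supp}\,y|$ indicators of subsets of its support, with coefficients of $\ell_1$ norm $\|y\|_\square$.

*Intuition.* A synapse whose weight equals the reset copies a spike train. A pattern built in an early layer can therefore be carried to the last one.

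**Lemma A.1 (Relay).** *A neuron whose total synaptic input at time $t$ is $s^t\in\{0,1\}$ has $S^1=1$ and $S^t=s^t$ for $t\ge2$. Consequently, the time-$T$ pattern of any neuron in any hidden layer lies in $\mathcal D$.*

*Proof.* Let $R^t=\beta U^t-S^t$, so that $U^{t+1}=s^{t+1}+R^t$. Since $U^1=s^1\ge0$, we have $S^1=1$ and $R^1\in[-1,0)$. Suppose $R^t\in[-1,0)$. If $s^{t+1}=1$, then $U^{t+1}\in[0,1)$ and the neuron spikes. If $s^{t+1}=0$, then $U^{t+1}\in[-1,0)$ and it does not. In both cases $R^{t+1}\in[-1,0)$. For the last claim, place one such neuron in each later layer and use $T\ge2$. ∎

**Lemma A.2 (One more layer).** *Let $l\le L-2$. Let $f\in\mathbb R^n$ be a linear combination of the vectors $\sum_t\beta^{T-t}S_l^t[:,j]$ of at most $m_l-1$ neurons in layer $l$ of one subnetwork. Then every pattern $\mathbb I\{f\ge\tau\}$ or $\mathbb I\{f\le\tau\}$ has an explicit witness. At most $n$ of these patterns represent $f$ with $\ell_1$ cost at most $2\|f\|_\infty$.*

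*Proof.* Give one unused neuron of layer $l$ zero weights. By Lemma A.1 it spikes only at $t=1$, so it contributes the constant $\beta^{T-1}$ at time $T$. A neuron of layer $l+1$ can therefore have $z_{(T,i)}^\top w=\pm(f_i-\tau')$ for any $\tau'$. Choose $\tau'$ close to $\tau$, on the appropriate side and different from all $f_i$. Then apply (F1), Lemma A.1 and (F2). ∎

### A.2 Proof of Lemma 3.1

If $y=Av$ with $A$ binary, then $\max_i(y_i)_+\le\sum_j(v_j)_+$ and $\max_i(-y_i)_+\le\sum_j(-v_j)_+$. Thus $\|y\|_\square\le p^\star(y)\le p_{\mathcal A}(y)$, which proves the first claim. It also shows that $\min_f\mathcal L(f)+\lambda\|f\|_\square\le P^\star$. The minimum is attained at some $f^\circ$ by coercivity. Since $\mathcal L\ge0$ and $C\ge1$,

$$
P^\star\le P_{\mathcal A}\le\mathcal L(f^\circ)+C\lambda\|f^\circ\|_\square\le CP^\star. \qquad ∎
$$

### A.3 Proof of Theorem 3.4

*Step 1: flipping $s$ spikes.* Let $1\le|I|\le s$, and let $b_0,b_1,\dots$ be a basis of the orthogonal complement of $\{z_{(T,i)}:i\in I\}$. Put $b(x)=\sum_jx^jb_j$. For $u\notin\{T\}\times I$, (G$_s$) makes $z_u^\top b(x)$ a non-zero polynomial of degree below $d$. Some $x\in[nTd]$ is a root of none of them. Let $b=b(x)$.

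Solve $z_{(T,i)}^\top v=1$ for $i\in I$. Run the two weights $b\pm\tau v$ at high gain, with $\tau>0$ small enough to preserve the signs of all non-zero $z_u^\top b$. The difference of their spikes is $0$ at times $t<T$ and $\mathbf 1_I$ at time $T$.

*Step 2: any depth.* By Lemma A.1, $\mathbf 1_I$ is a difference of two patterns in $\mathcal D$. Split $[n]$ into $\lceil n/s\rceil$ blocks of size at most $s$, and apply (F2) to $y$ on each block. Each block costs at most $2\|y\|_\square$, and at most $2n$ patterns are used in total. The patterns for the singletons $I=\{i\}$ form the set $\mathcal F$, and $p_{\mathcal F}(y)\le2\|y\|_1$.

*Step 3: $L\ge3$.* Let $|I|\le s\lfloor m_1/2\rfloor$. Split $I$ into at most $\lfloor m_1/2\rfloor$ parts of size at most $s$, and place the pair from Step 1 in layer 1 for each part. Connect each pair to one neuron of layer 2 with weights $+1$ and $-1$. Its input is $0$ before time $T$ and $\mathbf 1_I$ at time $T$, so $\mathbf 1_I\in\mathcal D$ by Lemma A.1. Now apply (F2) on blocks of size at most $s\lfloor m_1/2\rfloor$. Each block costs at most $\|y\|_\square$. ∎

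### A.4 Proof of Theorem 3.5

Let $\phi(a)=a^\top\mathbf K^{-1}y$. Then $\mathbb E[\phi(a)a]=y$ and $\mathbb E\phi(a)^2=q$. Take a batch of $m'=\lceil36n^2/\eta^2\rceil$ patterns, with matrix $A$, and set $v_j=\phi(a_j)/m'$.

The norm $\|v\|_1$ has mean at most $\sqrt q$ and variance at most $q/m'$. Each entry of $y-Av$ has mean $0$ and variance at most $q/m'$. Hence

$$
\mathbb E\big[(\|v\|_1-\sqrt q)_++2\|y-Av\|_1\big]\le3n\sqrt{q/m'}\le\eta\sqrt q/2 .
$$

Fitting the residual with $\mathcal F$ gives $p_{\mathcal A}(y)\le\|v\|_1+2\|y-Av\|_1$. By Markov's inequality this is at most $(1+\eta)\sqrt q$ with probability at least $1/2$. One of $\lceil\log_2(1/\delta)\rceil$ independent batches succeeds with probability at least $1-\delta$.

Finally, if $y=\sum_{a\in\mathcal D}v_aa$, then $q=\sum_av_a\phi(a)\le\|v\|_1C_0\sqrt q$. So $\sqrt q\le C_0p^\star(y)$. ∎

## B Label-Dependent Witnesses: Proofs

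### B.1 Spread Inputs

*Intuition.* Leaky integration is inverted by a difference of consecutive steps. Dual vectors for the raw inputs therefore give dual vectors for the integrated ones.

**Lemma B.1 (Undoing the leak).** *Let $s_u,h_u\in\mathbb R^D$ and $z_{(t,i)}=\sum_{\tau\le t}\beta^{t-\tau}s_{(\tau,i)}$. Suppose that $1\le A\le\sqrt D/(4B)$ and that, for all $u,v$,*

$$
\|s_u\|\le2\sqrt D,\qquad\|z_u\|\ge\tfrac12\sqrt D,\qquad\|h_u\|\le\frac A{\sqrt D},\qquad|h_u^\top s_v-\delta_{uv}|\le\frac A{\sqrt D}.
$$

*Then $(z_u)$ is $16B^2A$-spread.*

*Proof.* Put $h'_{(t,i)}=h_{(t,i)}-\beta h_{(t+1,i)}$, with $h_{(T+1,i)}=0$. The product $h_{(t,i)}^\top z_{(t',i')}$ is within $BA/\sqrt D$ of $\beta^{t'-t}\mathbb I\{i=i',\,t'\ge t\}$. Hence

$$
|h_u'^\top z_v-\delta_{uv}|\le2BA/\sqrt D\le1/2 .
$$

Let $g_u=h'_u\|z_u\|/(h_u'^\top z_u)$, so that $g_u^\top\hat z_u=1$. Since $\|z_u\|\le2B\sqrt D$, we have $\|g_u\|\le8BA$. For $v\neq u$, the bound $\|z_u\|/\|z_v\|\le4B$ gives $|g_u^\top\hat z_v|\le16B^2A/\sqrt D$. ∎

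**Lemma B.2 (Gaussian inputs).** *Let $\Lambda=c_1B^2\sqrt{\log(nT)}$, with $c_1$ a large absolute constant, and let $d\ge\Lambda^2$. For i.i.d. $N(0,I_d)$ inputs $x_u$, the integrated inputs are $\Lambda$-spread with probability at least $1-1/n$.*

*Proof.* Take $s_u=x_u$ and $h_u=x_u/d$. Each $z_u$ is a standard Gaussian vector times a scalar that is at least $1$. Bernstein's inequality and a union bound over $(u,v)$ give the hypotheses of Lemma B.1 with $A=O(\sqrt{\log(nT)})$. ∎

Below we use one Gaussian estimate twice. If $w\sim N(0,\omega^2I)$ and $z\neq0$, then splitting $h$ along $z$ and $z^\perp$ gives

$$
\big|\mathbb E[e^{\mathrm ih^\top w}\mid z^\top w]\big|=\exp\big(-\tfrac12\omega^2\,\mathrm{dist}(h,\mathbb Rz)^2\big). \tag{2}
$$

*Intuition.* A fast sine wave along $z_u$ correlates with a threshold along $z_u$, and hardly at all with a threshold along a separated direction. Such waves are dual vectors for a random layer.

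**Lemma B.3 (One random layer spreads).** *Let a layer of width $N$ have $\theta$-separated integrated inputs. Let $\Lambda'=c_2B^2\log(nTN)/\theta$, with $c_2$ a large absolute constant, and assume $N\ge\Lambda'^2$. Run i.i.d. isotropic Gaussian weights at high gain. With probability at least $1/4$, the integrated inputs of the next layer are $\Lambda'$-spread.*

*Proof.* The scale of the weights is irrelevant at high gain. So let $w_1,\dots,w_N\sim N(0,\omega^2I)$ with $\omega=4\sqrt{\log(eN)}/\theta\ge4$. The spike vectors are $s_u=(\mathbb I\{\hat z_u^\top w_j>0\})_{j\le N}$.

Let $\varphi_\omega$ be the $N(0,\omega^2)$ density. Two integrations by parts, with $\int_0^\infty|\varphi_\omega''|\le1/(2\omega^2)$, give

$$
\mu:=\int_0^\infty\sin x\,\varphi_\omega(x)\,dx=\varphi_\omega(0)-\int_0^\infty\sin x\,\varphi_\omega''(x)\,dx\ge\frac1{4\omega}.
$$

Put $h_u=(\mu N)^{-1}(\sin(\hat z_u^\top w_j))_{j\le N}$. Then $\|h_u\|\le4\omega/\sqrt N$ and $\mathbb E\,h_u^\top s_u=1$. For $u\ne v$, (2) gives $|\mathbb E\,h_u^\top s_v|\le4\omega e^{-\omega^2\theta^2/2}\le4\omega/\sqrt N$. By Hoeffding's inequality, with probability at least $1/2$ all pairs satisfy

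$$
|h_u^\top s_v-\delta_{uv}|\le A/\sqrt N,\qquad A=4\omega\big(1+\sqrt{2\log(4n^2T^2)}\big).
$$

Except with probability $nTe^{-N/8}\le1/4$, every $s_u$ has at least $N/4$ ones. The integrated spike vectors dominate the $s_u$ entrywise, so their norms are then at least $\sqrt N/2$. Since $16B^2A\le\Lambda'\le\sqrt N$, Lemma B.1 applies. ∎

### B.2 A Neuron That Correlates with Every Label

Let $(z_u)$ be $\Lambda$-spread in $\mathbb R^D$. Abbreviate the index $(T,i)$ by $i$, and set

$$
k=2\lceil\log_2(16nT\Lambda)\rceil,\quad\omega=2\Lambda\sqrt{k\log(16n)},\quad\kappa=1+\frac{n\Lambda^2}D,\quad\alpha=\frac1{2\omega\sqrt{2\pi e\kappa}} .
$$

Given $c\in[-1,1]^n$, draw $w\sim N(0,\omega^2I)$. Conditionally on $w$, draw independent signs $\xi_i\in\{\pm1\}$ with means $\cos(\hat z_i^\top w)$. With an independent $w'\sim N(0,I)$, put

$$
\tilde w=w+w'+\frac1{4\sqrt\kappa}\sum_{i=1}^nc_i\xi_ig_i . \tag{3}
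$$

*Intuition.* The perturbation matters at sample $j$ only when $\hat z_j^\top w$ is near zero. Then $\xi_j$ is biased towards $+1$, so its term pushes in the direction of $c_j$. The other signs are almost $k$-wise independent, so their terms act as symmetric noise. We make this precise by smoothing and matching moments, as in Diakonikolas et al. (2010).

**Lemma B.4 (Response).** *If $D\ge16k^2\Lambda^2$, then for every $j\in[n]$,*

$$
\big|\mathbb E\,\mathrm{sign}(z_{(T,j)}^\top\tilde w)-\alpha c_j\big|+\sum_{t<T}\big|\mathbb E\,\mathrm{sign}(z_{(t,j)}^\top\tilde w)\big|\le\frac\alpha8 .
$$

*Proof.* Fix $u=(t,j)$. Let $x=\hat z_u^\top w$ and $G=\hat z_u^\top w'\sim N(0,1)$. Let $b_i=c_ig_i^\top\hat z_u/(4\sqrt\kappa)$, so that $\sum_ib_i^2\le1/16$.

If $t=T$, put $I=[n]\setminus\{j\}$, $b=b_j=c_j/(4\sqrt\kappa)$ and $\mathcal G=\sigma(x,\xi_j)$. If $t<T$, put $I=[n]$, $b=0$ and $\mathcal G=\sigma(x)$. In both cases

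$$
\hat z_u^\top\tilde w=x+b\xi_j+G+Z,\qquad Z=\sum_{i\in I}b_i\xi_i .
$$

Let $Z'=\sum_{i\in I}b_i\xi'_i$, where the $\xi_i'$ are fresh independent uniform signs.

*Step 1: the signs are almost $k$-wise independent.* Let $S\subseteq I$ with $1\le|S|\le k$. The product $\prod_{i\in S}\cos(\hat z_i^\top w)$ is an average of terms $\cos(h^\top w)$ with $h=\sum_{i\in S}\pm\hat z_i$. For $i\in S$,

$$
\big|g_i^\top\big(h-(h^\top\hat z_u)\hat z_u\big)\big|\ge1-2k\Lambda/\sqrt D\ge\tfrac12 .
$$

Hence $\mathrm{dist}(h,\mathbb R\hat z_u)\ge1/(2\Lambda)$. When $t=T$, the law of $\xi_j$ given $w$ depends only on $x$. So in both cases $w$ has the same law given $\mathcal G$ as given $x$. By (2),

$$
\Big|\mathbb E\Big[\prod_{i\in S}\xi_i\Bigm|\mathcal G\Big]\Big|\le e^{-\omega^2/(8\Lambda^2)}=4^{-k}n^{-k/2}.
$$

Expanding the powers and using $\sum_i|b_i|\le\sqrt n$, we obtain $|\mathbb E[Z^r\mid\mathcal G]-\mathbb EZ'^r|\le4^{-k}$ for all $r\le k$.

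*Step 2: replacing $Z$ by $Z'$.* Let $\psi(a)=\mathbb E\,\mathrm{sign}(a+G)$. We have $\psi'(a)=\sqrt{2/\pi}\,\mathbb E\cos(aG)$ and $\mathbb E|G|^r\le\sqrt{r!}$, so $\|\psi^{(r)}\|_\infty\le\sqrt{r!}$. Since $k$ is even, comparison with Gaussian moments gives $\mathbb EZ'^k\le4^{-k}\sqrt{k!}$. Expand $\psi$ around the $\mathcal G$-measurable point $x+b\xi_j$, with remainder of order $k$. This gives

$$
\big|\mathbb E\psi(x+b\xi_j+Z)-\mathbb E\psi(x+b\xi_j+Z')\big|\le\sum_{r=1}^k\frac{4^{-k}}{\sqrt{r!}}+\frac{2\,\mathbb EZ'^k}{\sqrt{k!}}\le5\cdot4^{-k}.
$$

From $\kappa\le2n$ and $\log(16n)\le3n$ we get $1/\alpha\le45n\Lambda\sqrt k$. Also $2^k\ge256nT\Lambda$ and $2^k\ge15\sqrt k$. Hence $5\cdot4^{-k}\le\alpha/(16T)$.

*Step 3: the main term.* Let $Y=G+Z'$. It is symmetric and independent of $(x,\xi_j)$. If $b=0$, then $\mathbb E\,\mathrm{sign}(x+Y)=0$. This covers all $t<T$.

Now let $t=T$ and $b\ne0$. The values $\xi_j=\pm1$ have conditional probabilities $(1\pm\cos x)/2$. The part without $\cos x$ vanishes by symmetry, so

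$$
\mathbb E\,\mathrm{sign}(x+b\xi_j+Y)=\mathrm{sign}(b)\,\mathbb E\big[\cos x\cdot\mathbb I\{|x+Y|<|b|\}\big]=\frac{2b}{\sqrt{2\pi}\,\omega}\,\mathbb E\big[e^{-V^2/(2\omega^2)}\cos V\big].
$$

Here $V$ is $Y$ plus an independent uniform variable on $[-|b|,|b|]$. The prefactor equals $\sqrt e\,\alpha c_j$.

The variable $V-G$ is independent of $G$ and has second moment at most $1/16$. Therefore $\sqrt e\,\mathbb E\cos V=\mathbb E\cos(V-G)\in[1-\frac1{32},1]$. Since $\omega^2\ge100$, the factor $e^{-V^2/(2\omega^2)}$ changes this value by at most $\sqrt e\,\mathbb EV^2/(2\omega^2)\le1/32$. The main term is thus within $\alpha/16$ of $\alpha c_j$. Adding the $T$ errors of Step 2 completes the proof. ∎

### B.3 Proof of Theorem 3.2

*Step 1: choosing and preparing a layer.* If $L=2$, let $l=1$. Otherwise let $l\le L-2$ maximize $m_{l-1}m_l$, so that $W\le Lm_{l-1}m_l$. Put $D=m_{l-1}$.

A $\Lambda$-spread family in dimension at least $4\Lambda^2$ is $1/(2\Lambda)$-separated. Indeed, $g_u^\top(\hat z_u-a\hat z_v)\ge1/2$ for $|a|\le1$ and $v\neq u$. Define $\Lambda_j=\Lambda H^{2(j-1)}$, so that $\Lambda_j^2\le QH^{-8}$ for $j\le L-1$. Apply Lemma B.3 to layers $1,\dots,l-1$ in turn, resampling each until it succeeds. The integrated inputs of layer $l$ are then $\Lambda_l$-spread. Fix these layers.

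We use Lemma B.4 in layer $l$. Since $\Lambda_l^2\le Q\le D\le W$, a large $c_0$ gives $k\le H$, $D\ge16k^2\Lambda_l^2$ and $1/\alpha\le H\Lambda_l\sqrt\kappa$. Hence

$$
M:=H^2/\alpha^2\le H^{-4}Q+H^{-12}Q^2n/D\le2nW. \tag{4}
$$

*Step 2: averaging.* For a draw $\tilde w$ from (3), run the two neurons $\pm\tilde w$ at high gain. Almost surely no $z_u^\top\tilde w$ vanishes, so the difference of their spikes at $u$ is $\mathrm{sign}(z_u^\top\tilde w)$. Define $F\in[-B,B]^n$ by

$$
F_j=\mathrm{sign}(z_{(T,j)}^\top\tilde w)\quad(L=2),\qquad F_j=\sum_{t\le T}\beta^{T-t}\,\mathrm{sign}(z_{(t,j)}^\top\tilde w)\quad(L\ge3).
$$

Lemma B.4 gives $\|\mathbb EF-\alpha c\|_\infty\le\alpha/8$. For $m\ge M$ independent draws, Hoeffding's inequality gives

$$
\|\bar F-c\|_\infty\le\tfrac12,\qquad\bar F:=\frac1{\alpha m}\sum_{r=1}^mF^{(r)}, \tag{5}
$$

except with probability $2n\exp(-9H^2/(128B^2))\le1/4$.

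*Step 3: from (5) to exact interpolation.* Suppose that for every $c$ we can represent a vector $\bar F$ satisfying (5) at $\ell_1$ cost at most $\Gamma$. Start from the residual $y'=y$. While $y'\neq0$, take $c=y'/\|y'\|_\infty$ and subtract $\|y'\|_\infty\bar F$. Each round at least halves $\|y'\|_\infty$, so all rounds together cost at most $2\Gamma\|y\|_\infty$.

Stop after $\lceil\log_2(2n)\rceil$ rounds. Separation implies (G$_1$), so $\mathcal F$ fits the remaining residual at cost at most $2\|y'\|_1\le\|y\|_\infty$. The factor is at most $2\Gamma+1$.

*Step 4: $L=2$.* Each $F^{(r)}$ is a difference of two patterns, so we may take $\Gamma=2/\alpha$. By (4), $4/\alpha+1\le\sqrt M+1\le Q(1+\sqrt{n/d})$.

*Step 5: $L\ge3$.* Layer $l$ can hold $h=\lfloor(m_l-1)/2\rfloor\ge m_l/4$ pairs of neurons with one neuron to spare. By (4), $m_l\ge Q$ and $W\le LDm_l$,

$$
M/h\le H^{-2}\max\{1,Q^2n/W\}. \tag{6}
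$$

Suppose first that $h\ge M$. For any $a\in\{0,1\}^n$, take $c=2a-\mathbf 1$ and $m=h$. Then (5) gives $a=\mathbb I\{\bar F\ge0\}$, and Lemma A.2 supplies a witness of $a$. Doing this for the level sets of $y$ gives factor $1$.

Suppose now that $h<M$. Then $Q^2n>W$ by (6). Take $m=h\lceil M/h\rceil$ and split the draws into groups of size $h$. By Hoeffding's inequality, the sum of the vectors $F^{(r)}$ in every group has sup norm at most $\frac98\alpha h+H\sqrt h$, except with probability $2n(M+1)e^{-H^2/(2B^2)}\le1/4$. Apply Lemma A.2 to each group. The cost of $\bar F$ is at most

$$
\Gamma=\frac1{\alpha m}\cdot\frac mh\cdot2\Big(\frac98\alpha h+H\sqrt h\Big)=\frac94+2\sqrt{M/h}.
$$

By (6), the factor is at most $2\Gamma+1\le10\sqrt{M/h}\le Q\sqrt{n/W}$.

*Running time.* Every random stage has polynomial size and succeeds with probability at least $1/4$. Success can be checked directly, or by quadratic programming in Step 1. Repeating failed stages gives expected polynomial time. The Gaussian draws are used only through the probabilities of the $\xi_i$ and the signs of variables with bounded density, so polynomially many bits of precision suffice. ∎

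### B.4 Proof of Corollary 3.3

By Lemma B.3, a random first layer makes the integrated inputs of layer 2 $(H^2/\theta)$-spread. Fix this layer and regard its spikes as the data. The remaining network has depth $L-1$, input dimension $m_1$ and $W-W_1$ weights. Its value of $Q$ is at most $(H^2/\theta)^2H^{4(L-1)}=Q'$. Apply Theorem 3.2. ∎

## C Lower Bounds

### C.1 Counting Patterns and Proof of Proposition 4.1

**Lemma C.1.** *For every input, $|\mathcal D|\le(n2^T)^{2W}$.*

*Proof.* Fix the inputs of a neuron with $D$ weights. By (F1), its spikes are determined by the inequalities $z_{(t,i)}^\top w-\rho\ge0$, where $\rho$ ranges over at most $2^{t-1}$ possible resets. There are fewer than $n2^T$ such inequalities. Homogeneous halfspaces in $\mathbb R^{D+1}$ have VC dimension $D+1$, so Sauer's lemma allows at most $(n2^T)^{D+1}\le(n2^T)^{2D}$ outcomes. Multiply over the neurons of layers $1,\dots,L-2$ and one neuron of the last layer. ∎

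For $y\in\{\pm1\}^n$, multiplying $y=Av$ by $y^\top$ gives

$$
p_{\mathcal A}(y)\ge n\big/\max_{a\in\mathcal A}|y^\top a|. \tag{7}
$$

If $y$ is uniform and independent of $\mathcal A$, then by Hoeffding's inequality, with probability at least $1-1/n$,

$$
\max_{a\in\mathcal A}|y^\top a|\le\sqrt{2n\log(2n|\mathcal A|)}. \tag{8}
$$

*Proof of Proposition 4.1.* Lemma B.2 and Theorem 3.2 give $p^\star\le p_{\mathcal A}\le4Q\sqrt{n/W}$, with $Q$ polylogarithmic in $n$. Applying (7) and (8) to $\mathcal D$ gives $p^\star=\Omega(\sqrt{n/(W\log n)})$. Applying them to $\mathcal A'$ gives $p_{\mathcal A'}\ge\sqrt{n/(2\log(2mn))}$. Both claims follow. ∎

### C.2 Proof of Theorem 3.6

We use the following theorem of Feige and Kilian (1998). For every $\varepsilon'>0$, it is NP-hard under randomized reductions to distinguish $v$-vertex graphs with chromatic number at most $v^{\varepsilon'}$ (*yes*) from those with independence number at most $v^{\varepsilon'}$ (*no*).

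*Intuition.* Each tuple of vertices becomes two very close samples with opposite labels. A first-layer neuron can tell them apart only if its hyperplane passes between them. A color class gives a hyperplane through many pairs, while no such hyperplane exists if independent sets are small. Later layers cannot separate a pair that the first layer has merged.

*Step 1: the instance.* Put $\varepsilon'=\min\{\varepsilon,\gamma_0\}/2$ and fix an integer $r>1/\gamma_0$. Let the graph have vertex set $V$, with $v=|V|$ large, and let $n_0=v^r$. We take $n=2n_0$ in part 1 and $n=n_0$ in part 2. In both cases $d=\lceil n^{\gamma_0}\rceil$ and $rv=o(d)$.

Name the basis vectors of $\mathbb R^d$ as follows: a bias vector $e_{\rm b}$, a reference vector $e_0$, vectors $e_{j,x}$ for $j\in[r]$ and $x\in V$, and $d'=d-2-rv$ *free* vectors. For a tuple $i=(i_1,\dots,i_r)\in V^r$, let $E_i$ be the span of the generators

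$$
e_{j,i_j}-e_0\ \ (j\in[r]),\qquad e_{j,x}\ \ (j\in[r],\ x\text{ adjacent to }i_j),\qquad\text{all free vectors}.
$$

Let $J=2^{n_0^2}$ and $\eta=(drJ)^{-d-2}$. A *random combination* has independent coefficients that are uniform on $\{-J,\dots,J\}/J$. For each tuple $i$, draw independently

- $\pi_i=e_{\rm b}+{}$a random combination of the generators of $E_i$;
- $\Delta_i=e_0+{}$a random combination of the free vectors;
- $\zeta_i^t=e_{\rm b}+{}$a random combination of the free vectors, for each $t<T$.

The *twins* $(i,\sigma)$, $\sigma=\pm1$, have label $\sigma$. Their integrated inputs are $z^t=\zeta_i^t$ for $t<T$ and $z^T=\pi_i+\sigma\eta\Delta_i$. The raw inputs are $x^t=z^t-\beta z^{t-1}$, with $z^0=0$. Part 1 uses all twins. Part 2 uses one twin $(i,y_i)$ per tuple, with independent uniform signs $y_i$. All numbers have polynomially many bits.

*Step 2: the conditions on the inputs.* The free parts of the vectors $\pi_i,\Delta_i,\zeta_i^t$ are $n_0(T+1)$ independent random vectors. Each falls in a given proper subspace with probability at most $1/J$. By a union bound, with probability $1-o(1)$ any $d'$ of them are linearly independent.

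A family tested by (G$_s$) contains at most one vector from a time before $T$. Its free parts are therefore linearly independent combinations of at most $2s+2$ of these random vectors. For $s=\lfloor d/3\rfloor$ we have $2s+2\le d'$, so (G$_s$) holds in part 1.

In part 2, let $f_u$ be the free part of $z_u$ with the $\eta$ term omitted. The $f_u$ are independent, and their entries are centered, bounded by $1$, and have variance at least $1/3$. By Hoeffding's inequality, with probability $1-o(1)$ we have $\|f_u\|^2\ge d/4$ and $|f_u^\top f_{u'}|=O(\sqrt{d\log n})$ for all $u\ne u'$. Also $|f_u^\top z_{u'}-f_u^\top f_{u'}|\le1$ for all $u,u'$, and $\|z_u\|=\Theta(\sqrt d)$. The vectors $g_u=f_u\|z_u\|/(f_u^\top z_u)$ show that the inputs are $O(\sqrt{\log n})$-spread.

*Step 3: yes instances.* Fix a proper coloring with at most $v^{\varepsilon'}$ colors. For a tuple of colors $c=(c_1,\dots,c_r)$, let

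$$
w^c=e_0+\sum_{j\le r}\ \sum_{x\text{ of color }c_j}e_{j,x}.
$$

If $i$ has colors $c$, then $w^c\perp E_i$ and $\pi_i^\top w^c=0$. Otherwise some generator $e_{j,i_j}-e_0$ is not orthogonal to $w^c$. Then $\pi_i^\top w^c$ is a non-zero multiple of $1/J$, except with probability $1/J$. With probability $1-o(1)$ this holds for all such pairs $(i,c)$.

For $\tau\in\{-2\eta,0,2\eta\}$, run $w^c-\tau e_{\rm b}$ at high gain. Since $\Delta_i^\top w^c=1$, its final pattern is

$$
a_\tau(i,\sigma)=\mathbb I\{\pi_i^\top w^c+\sigma\eta>\tau\},
$$

and $a_\tau\in\mathcal D$ by Lemma A.1. As $3\eta<1/J$, the vector $2a_0-a_{-2\eta}-a_{2\eta}$ equals the label on tuples with colors $c$ and vanishes elsewhere. Summing over $c$ gives

$$
P^\star\le p^\star(y)\le4n^{\varepsilon'}. \tag{9}
$$

*Step 4: no instances, exact incidences.* Call $w$ *active* if its $e_0$ coordinate or one of its free coordinates is non-zero. Suppose an active $w$ is orthogonal to $E_i$. Its free coordinates vanish, so $w_0\ne0$. For each $j$ it follows that $w_{j,i_j}\ne0$ and that $w_{j,x}=0$ for all neighbors $x$ of $i_j$. For fixed $w$ and $j$, the vertices with this property form an independent set. Hence an active $w$ is orthogonal to at most $n_0^{\varepsilon'}\le d$ of the spaces $E_i$.

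With probability $1-o(1)$, the following holds for all $S\subseteq V^r$ and $i\notin S$:

$$
\pi_i\in\mathrm{span}\{\pi_{i'}:i'\in S\}\ \Longrightarrow\ E_i\subseteq\mathrm{span}\{\pi_{i'}:i'\in S\}. \tag{10}
$$

Indeed, if a generator of $E_i$ lies outside the span, at most one value of its coefficient puts $\pi_i$ inside. The total failure probability is at most $n_02^{n_0}/J$.

Given an active $w$, choose a basis among the vectors $\pi_i$ orthogonal to $w$. It has at most $d$ elements. By (10), every other $\pi_i$ orthogonal to $w$ has $E_i\perp w$. Thus an active $w$ is orthogonal to at most $2d$ of the vectors $\pi_i$.

*Step 5: no instances, approximate incidences.* Let $w$ be active, and let $w_\iota$ have the largest modulus among its $e_0$ and free coordinates. Let

$$
S=\{i:|\pi_i^\top w|\le\eta d|w_\iota|\}.
$$

We claim that $|S|\le2d$. Suppose that $e_\iota$ is a combination of the $\pi_i$, $i\in S$. We may use at most $d$ linearly independent ones. The vectors $J\pi_i$ have integer entries of modulus at most $rJ$, so Cramer's rule bounds the coefficients by $(drJ)^d$. Multiplying by $w$ gives $|w_\iota|\le d^2(drJ)^d\eta|w_\iota|<|w_\iota|$, which is impossible.

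Hence some $w'$ is orthogonal to all $\pi_i$, $i\in S$, and has $w'_\iota\ne0$. This vector is active, and Step 4 proves the claim.

*Step 6: few twins are separated.* Consider a first-layer neuron with an arbitrary weight $w$. Two twins have the same spikes before time $T$, and hence the same accumulated reset $\rho$. If their final spikes differ, then $\Delta_i^\top w\ne0$, so $w$ is active, and

$$
|\pi_i^\top(w-\rho e_{\rm b})|\le\eta|\Delta_i^\top w|\le\eta d|w_\iota|.
$$

The reset takes at most $2^{T-1}$ values. Applying Step 5 to each $w-\rho e_{\rm b}$ shows that the neuron separates at most $2^Td$ pairs. Twins with identical first-layer spikes have identical spikes in all later layers. Therefore any one neuron of the last hidden layer separates at most $2^TW_1$ pairs.

*Step 7: the gap.* In part 1, unseparated twins cancel in $y^\top a$. So every $a\in\mathcal D$ has $|y^\top a|\le\Xi$, with $\Xi=2^TW_1$.

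In part 2 we may assume $W\le n$, since otherwise the stated factor is below $1$. Evaluate a witness on both twins of every tuple. By Step 6,

$$
\Big|\sum_iy_i\,a(i,y_i)\Big|\le\Big|\sum_iy_i\,a(i,+1)\Big|+2^TW_1 .
$$

The data set $\{(i,+1)\}$ is independent of $y$. Applying Lemma C.1 and (8) to it gives $|y^\top a|\le\Xi$ for all $a\in\mathcal D$, with $\Xi=O(\sqrt{nW\log n})$ and probability $1-o(1)$.

In both parts, a prediction $f$ either has loss above $n/8$ or satisfies $y^\top f\ge n/2$. In the latter case its readout norm is at least $n/(2\Xi)$. Hence no instances satisfy

$$
p^\star(y)\ge P^\star\ge n/(8\Xi). \tag{11}
$$

The ratio between (11) and (9) is $\Omega(n^{1-\varepsilon'}/W_1)$ in part 1 and $\Omega(n^{-\varepsilon'}\sqrt{n/(W\log n)})$ in part 2. For large $n$ these exceed the stated factors. An approximation algorithm would therefore distinguish yes from no instances with bounded error, which implies $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

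## D Limitations

The polylogarithmic factor in Theorem 3.2 has an exponent linear in the depth and has not been optimized, so that theorem is of asymptotic interest. Theorems 3.4 and 3.5 have small explicit constants. Inputs that are constant in time satisfy none of our conditions, as is also the case for assumption (L1) of Udupi et al. (2026). The hardness result fixes the horizon and the leak, and it leaves open whether a growing horizon allows a better ratio. We treat scalar outputs read at the final time step. All guarantees concern the training objective and make no claim about generalization.
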